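\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mhat}{\widehat{m}}
\newcommand{\pihat}{\widehat{\pi}_1}

\title{A Short Proof of the Power Guarantee for\\
Two-Sample Testing via Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An emulator can be checked against a simulator by pooling their output and
regressing the origin of each observation on its features. The main result of
Dalmasso, Lee, Izbicki, Pospisil, Kim and Lin says that, for a linear smoother,
the resulting permutation test detects every alternative whose squared distance
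from the null exceeds a constant multiple of the regression risk. The existing
proof analyzes a test with a fixed threshold and then controls the random
permutation quantile. Here we give a shorter proof that needs neither step. It
rests on one mean-square estimate, which we apply at the true regression function
and at the constants $0$, $1/2$ and $1$. These suffice because a quadratic
statistic has the same mean under permuted labels as under a signed mixture of
the three constant models. The proof gives an explicit constant, requires no
large-sample condition, and allows arbitrary smoothing weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a simulator is too expensive to run repeatedly, inference is often based on
a fitted emulator, and one has to decide whether the fit is adequate. Dalmasso et
al.\ \cite{dalmasso} make this decision with a two-sample test. A label $Y$
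records whether an observation $\X$ came from the emulator or the simulator, so
the two agree exactly when $m(\x)=\P(Y=1\mid\X=\x)$ is constant. The test
measures how far an estimate of $m$ is from a constant, and it is calibrated by
permuting the labels.

Theorem~2 of \cite{dalmasso}, which its authors call their main result, converts
a bound on the mean integrated squared error (MISE) of a linear smoother into a
bound on the type II error of this test. The difficulty is that the MISE
assumption concerns i.i.d.\ data, whereas the critical value is computed from
permuted data. Under an alternative, the permuted pairs are in general not
i.i.d.\ In this paper we bridge the gap with an identity between four vectors in
$\mathbb{R}^4$. The complete proof is Appendix~\ref{app:main}.

\medskip\noindent\textbf{Related Work.}
The regression test is due to Kim, Lee and Lei \cite{kll}. Their Theorem~3.3 and
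Corollary~3.1 reach the same guarantee through a high-probability bound on the
permutation quantile. Together with the appendix of \cite{dalmasso}, this is the
closest earlier work, and we know of no later simplification. The proof in
\cite{dalmasso} first treats a deterministic threshold, using three
high-probability events. It then bounds the permutation variance in terms of the
smoothing weights, matches that bound with a second calculation for fair-coin
labels, controls the quantile on a fourth event, and repeats the first argument
at a new threshold. General methods for permutation tests \cite{kbw,cheap} also
compare quantiles, and leave the moments of the particular statistic to be
estimated. Ai and Niu \cite{ainiu} give bias--variance bounds for linear
smoothers refitted after permutation, in conditional independence testing.

Several of our ingredients are borrowed. The idea of invoking the MISE assumption
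for fair-coin labels is taken from the proof in \cite{dalmasso}. The expected
$p$-value as a measure of power goes back to Dempster and Schatzoff
\cite{dempster}, and Markov's inequality is applied to permutation $p$-values in
\cite{mint,usp}. Our identity is the simplest case of the representation of a
finite exchangeable law as a signed mixture of i.i.d.\ laws
\cite{jaynes,kerns}. The extension in Section~\ref{sec:arbitrary} compares
sampling with and without replacement, in the spirit of \cite{df,chung,han}.
None of the results of these papers is assumed below.

\medskip\noindent\textbf{Novelty.}
The proof is simpler than the earlier one in three respects:
\begin{enumerate}[(i)]
\item \textbf{one estimate} covers the null and the alternative, because the
square root of the statistic is close in mean square to the distance from the
null (Lemma~\ref{lem:root});
\item \textbf{no calculation with the weights} is needed, because the bound for
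the permuted statistic follows from the same estimate at three constant functions
(Lemma~\ref{lem:perm}); and
\item \textbf{no quantile is estimated}, because the observed statistic is
compared directly with one permuted copy. This removes the auxiliary test and all
four events.
\end{enumerate}

\noindent\textbf{Organization.}
Section~\ref{sec:main} states the theorem and illustrates the role of linearity.
Section~\ref{sec:app} contains two further uses of the mean $p$-value, on which
the main proof does not depend. The proofs are in the Appendix.

\medskip\noindent\textbf{Notation.}
As in the proof in \cite{dalmasso}, the data are $2n$ i.i.d.\ pairs
$(\X_i,Y_i)\in\mathcal{X}\times\{0,1\}$. The first $n\ge2$ are used for training
and the rest for validation.\footnote{The statement in \cite{dalmasso} writes $n$
for the total sample size. The change of indexing affects only numerical
constants.} We fix the feature distribution $P_X$ and write $\P_m$ and $\E_m$ when
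the regression function is $m$. A number $s\in[0,1]$ also denotes the constant
function with that value. We put
\[
\pi_1=\int m\,dP_X,\qquad
\Delta=\Delta(m)=\Big(\int(m-\pi_1)^2\,dP_X\Big)^{1/2},\qquad
\|g\|_n^2=\frac1n\sum_{i=n+1}^{2n}g(\X_i)^2 .
\]

\section{Two-Sample Test via Regression}
\label{sec:main}

Let $\mhat$ be fitted on the training pairs, and let
$\pihat=n^{-1}\sum_{i\le n}Y_i$. The test statistic, denoted by
$\widehat{\mathcal T}'$ in \cite{dalmasso}, is
\[
T=\|\mhat-\pihat\|_n^2 .
\]
We call $\mhat$ a \emph{linear smoother} if $\mhat(\x)=\sum_{i\le n}w_i(\x)Y_i$,
where the real weights may depend on $\X_1,\dots,\X_n$ but not on the labels. The
weights need not be nonnegative or sum to one.

The proof in \cite{dalmasso} permutes the training labels, while Algorithm~3 of
that paper permutes all labels. To cover both, fix $N\in\{n,2n\}$ and let
$Y=(Y_1,\dots,Y_N)$. For $y\in\{0,1\}^N$, let $T(y)$ be the statistic recomputed
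with the same features and with $y$ in place of $Y$. Let $\sigma$ be an
independent uniform permutation of $\{1,\dots,N\}$, and put
\[
T^\sigma=T(Y_{\sigma(1)},\dots,Y_{\sigma(N)}),\qquad
p=\P(T^\sigma\ge T\mid\text{data}).
\]
The upper $\alpha$ quantile $t^*_\alpha$ is the smallest possible value $t$ of
$T^\sigma$ with $\P(T^\sigma\ge t\mid\text{data})\le\alpha$, or $+\infty$ if there
is none. Since $T$ is itself a possible value of $T^\sigma$,
\begin{equation}\label{eq:dual}
T\ge t^*_\alpha\iff p\le\alpha .
\end{equation}

\subsection{Theoretical Guarantees}

Let $\M$ be a class of regression functions $\mathcal{X}\to[0,1]$ that includes
the constants.\footnote{It is enough to include those in $(0,1)$. The MISE at the
constant $s$ is then a polynomial in $s$, so \eqref{eq:mise} extends to $s=0$ and
$s=1$ by continuity.} The assumption on the estimator is
\begin{equation}\label{eq:mise}
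\sup_{m\in\M}\E_m\int(\mhat-m)^2\,dP_X\le C_0\delta_n,
\qquad\text{where }\delta_n\ge n^{-1}.
\end{equation}

\begin{thm}[Theorem 2 of \cite{dalmasso}, with an explicit constant]
\label{thm:main}
Let $\mhat$ be a linear smoother for which \eqref{eq:mise} holds. Given
$\alpha,\beta\in(0,1)$, set
\[
C_1=\frac{9\,(\sqrt{C_0}+3/2)^2}{\alpha\beta}.
\]
Then, for every $n\ge2$ and either choice of $N$,
\begin{align*}
&\text{Type I error:}  && \P_m(T\ge t^*_\alpha)\le\alpha
  && \text{for every constant } m,\\
&\text{Type II error:} && \P_m(T<t^*_\alpha)\le\beta
  && \text{for every } m\in\M \text{ with } \Delta(m)^2\ge C_1\delta_n .
\end{align*}
\end{thm}

The original statement also assumes that $\delta_n=o(1)$, that
$\alpha,\beta<1/2$, and that $n$ is large. These conditions are not needed. When
$N=2n$, the same proof also allows $\pihat$ to be the mean of all $2n$ labels.

\begin{remark}[Ties]
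Let $q$ be the usual $1-\alpha$ quantile, that is, the smallest $t$ with
$\P(T^\sigma\le t\mid\text{data})\ge1-\alpha$. Then $T>q$ if and only if
$p\le\alpha$. Our test is therefore the one in \cite{kll}, and the type II bound
also holds for the smaller event $\{T<q\}$. Some convention on ties is necessary
for the type I bound, since the rule $T\ge q$ always rejects when the statistic
is constant.
\end{remark}

In practice one draws $M$ independent copies $\sigma_1,\dots,\sigma_M$ of
$\sigma$ and computes
$p_M=(1+\sum_{j\le M}I(T^{\sigma_j}\ge T))/(M+1)$. The guarantee persists as soon
as $M$ is large enough for rejection to be possible.

\begin{Cor}\label{cor:mc}
If $M+1\ge1/\alpha$, then Theorem~\ref{thm:main} holds for the test that rejects
when $p_M\le\alpha$, with $2C_1$ in place of $C_1$.
\end{Cor}

\subsection{Example}

\textbf{Example 1 (Role of Linearity).}
When $N=n$, assumption \eqref{eq:mise} alone does not give power. Let $P_X$ be
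uniform on $\{0,1\}$, and let $\M$ consist of the constants and the identity
function. Define $\mhat(\x)=\x$ if $\sum_{i\le n}Y_i=\sum_{i\le n}\X_i$, and
$\mhat=\pihat$ otherwise. If $m$ is the identity, this estimator has no error. If
$m$ is constant, the two sums are independent, so they coincide with probability
at most $\max_k\binom nk2^{-n}\le n^{-1/2}$, and the MISE is at most
$n^{-1/2}+1/(4n)$. Thus \eqref{eq:mise} holds with $C_0=2$ and
$\delta_n=n^{-1/2}$. However, permuting the training labels never changes $T$.
Hence $p=1$ even when $m$ is the identity, for which $\Delta^2=1/4$.

\section{Applications}
\label{sec:app}

\subsection{Arbitrary Regression Methods}
\label{sec:arbitrary}

The experiments in \cite{dalmasso} use random forests. Their weights depend on
the labels, so Theorem~\ref{thm:main} does not apply to them. Linearity enters our
proof only in Lemma~\ref{lem:perm}. When all labels are permuted, that lemma can
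be replaced by a change of measure.

\begin{thm}\label{thm:any}
Let $N=2n$. Let $\mhat$ be any estimator satisfying \eqref{eq:mise} that is
computed from the training pairs and, possibly, an independent random seed held
fixed across permutations. Then both conclusions of Theorem~\ref{thm:main} hold
with $C_1=25(\sqrt{C_0}+3/2)^2/(\alpha\beta)^2$.
\end{thm}

\subsection{Consistency of the Global Test}

The global test of \cite{dalmasso} draws parameters $\theta_1,\dots,\theta_B$
independently from a reference distribution. At each one it runs a local test on
fresh samples of size $n_{\rm sim}$, and it then tests the i.i.d.\ $p$-values
$p_1,\dots,p_B$ for uniformity. Theorem~1 of that paper assumes that the global
statistic tends in probability to some $a>0$ and that its critical value tends to
zero. Consistency follows by comparing both with $a/2$. The work lies in treating
specific statistics (Corollary~1 there), and the mean $p$-value shortens this
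step too.

\begin{Prop}\label{prop:global}
Suppose that the local $p$-value tends to zero in probability as
$n_{\rm sim}\to\infty$ for each $\theta$ in a set of reference probability
$\rho>0$, and is uniform on $(0,1)$ for all other $\theta$. Then the level
$\alpha$ Kolmogorov--Smirnov and Cram\'er--von Mises tests of uniformity reject
with probability tending to one as $B,n_{\rm sim}\to\infty$.
\end{Prop}

\section{Final Remarks}

We have derived the power guarantee for the regression test from one mean-square
estimate. The only property of a linear smoother that we use is that it makes the
statistic quadratic in the labels. Like the proof in \cite{dalmasso}, ours
concerns i.i.d.\ pairs and a split sample. We do not treat the unsplit statistic,
or the sampling scheme with fixed class sizes that is also considered in
\cite{kll}.

\clearpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

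\section{Proofs for the Regression Test}
\label{app:main}

Throughout the Appendix, $r=(\sqrt{C_0}+3/2)\sqrt{\delta_n}$.

\begin{Lemma}\label{lem:root}
If $\mhat$ satisfies \eqref{eq:mise}, then $\E_m(\sqrt T-\Delta)^2\le r^2$ for
every $m\in\M$. In particular, $\E_sT\le r^2$ for every constant $s$.
\end{Lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:root}}]
Let $U=\|m-\pi_1\|_n$. By the triangle inequality for $\|\cdot\|_n$,
\[
|\sqrt T-\Delta|\le\|\mhat-m\|_n+|\pihat-\pi_1|+|U-\Delta| .
\]
The first term has mean square at most $C_0\delta_n$, because the validation
features are independent of $\mhat$. The second has mean square
$\pi_1(1-\pi_1)/n\le\delta_n/4$. The third vanishes almost surely if $\Delta=0$.
Otherwise, since $U^2$ is an average of $n$ i.i.d.\ variables in $[0,1]$ with mean
$\Delta^2$,
\[
\E_m(U-\Delta)^2\le\frac{\E_m(U^2-\Delta^2)^2}{\Delta^2}\le\frac1n\le\delta_n .
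\]
Minkowski's inequality gives the claim.
\end{proof}

\begin{Lemma}\label{lem:perm}
If $\mhat$ is a linear smoother satisfying \eqref{eq:mise}, then
$\E_mT^\sigma\le4r^2$ for every $m$.
\end{Lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:perm}}]
Given the data, all pairs $(Y_{\sigma(i)},Y_{\sigma(j)})$ with $i\ne j$ have the
same symmetric law on $\{00,01,10,11\}$, say
\[
(a,b,b,c)=(a-b)\,(1,0,0,0)+4b\,(\tfrac14,\tfrac14,\tfrac14,\tfrac14)
+(c-b)\,(0,0,0,1).
\]
The vectors on the right are the laws of two independent Bernoulli$(s)$ labels,
for $s=0,\frac12,1$. Let $R_s\ge0$ be the mean of $T(y)$ over i.i.d.\
Bernoulli$(s)$ labels $y$, with the features held fixed. The function $T(y)$ is a
quadratic polynomial in $y$, and hence a sum of functions of two coordinates.
Applying the identity to each summand, and then using $a,c\le1$ and
$0\le b\le\frac12$, we get
\[
\E[T^\sigma\mid\text{data}]=(a-b)R_0+4bR_{1/2}+(c-b)R_1\le R_0+2R_{1/2}+R_1 .
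\]
Each $R_s$ depends only on the features, whose law does not involve $m$.
Therefore $\E_mR_s=\E_sT\le r^2$ by Lemma~\ref{lem:root}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
\mbox{}

\noindent\textbf{$\bullet$ Type I error.}
Let $m$ be constant, and condition on the features and on $\sum_{i\le N}Y_i$. This
fixes the permutation distribution and $t^*_\alpha$, and leaves $Y$ uniform over
its rearrangements. So $T$ has the permutation distribution, which puts mass at
most $\alpha$ on $[t^*_\alpha,\infty)$.

\medskip\noindent\textbf{$\bullet$ Type II error.}
Let $m\in\M$ and $\Delta>0$. If $T^\sigma\ge T$, then
$\sqrt{T^\sigma}+(\Delta-\sqrt T)\ge\Delta$. By the inequalities of Markov and
Minkowski and the two lemmas,
\begin{equation}\label{eq:meanp}
\alpha\,\P_m(p>\alpha)\le\E_m\,p=\P_m(T^\sigma\ge T)
\le\frac{\E_m\big(\sqrt{T^\sigma}+\Delta-\sqrt T\big)^2}{\Delta^2}
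\le\frac{(2r+r)^2}{\Delta^2}.
\end{equation}
The right side is at most $\alpha\beta$ when
$\Delta^2\ge C_1\delta_n=9r^2/(\alpha\beta)$. By \eqref{eq:dual}, this proves the
theorem.
\end{proof}

\section{Proofs for the Extensions}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:mc}}]
Let $k=\lfloor\alpha(M+1)\rfloor\ge1$, so that $k\ge\alpha(M+1)/2$. The test
rejects exactly when fewer than $k$ of the $T^{\sigma_j}$ are at least $T$.

Among any $M+1$ numbers, at most $k$ are matched or exceeded by fewer than $k$ of
the others. Under the null, $T,T^{\sigma_1},\dots,T^{\sigma_M}$ are i.i.d.\ given
the features and $\sum_{i\le N}Y_i$. The type I error is therefore at most
$k/(M+1)\le\alpha$.

Under an alternative, Markov's inequality and \eqref{eq:meanp} give
\[
\P_m(p_M>\alpha)\le\frac Mk\,\P_m(T^\sigma\ge T)\le\frac{18r^2}{\alpha\Delta^2},
\]
which is at most $\beta$ when $\Delta^2\ge2C_1\delta_n$.
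\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:any}}]
Whenever we condition on the features, we also condition on the seed. The type I
argument and Lemma~\ref{lem:root} then apply unchanged. Let $m\in\M$ have
$\Delta>0$, so that $0<\pi_1<1$.

The statistic depends on the labels only through the first $n$ of them, so we
write it as $T(z)$ with $z\in\{0,1\}^n$. Let $|z|=\sum_iz_i$, and let
$K=\sum_{i\le2n}Y_i$, which is Binomial$(2n,\pi_1)$. The first $n$ permuted labels
have conditional mass function $g_K$ given the data, and $n$ independent
Bernoulli$(\pi_1)$ labels have mass function $h$, where
\[
g_K(z)=\binom{n}{K-|z|}\Big/\binom{2n}{K},\qquad
h(z)=\pi_1^{|z|}(1-\pi_1)^{n-|z|}.
\]
The beta integral $\binom{2n}{k}^{-1}=(2n+1)\int_0^1t^k(1-t)^{2n-k}\,dt$ and the
binomial theorem show that, for $0\le j\le n$,
\[
\sum_{\ell=0}^n\frac{\binom n\ell\binom nj}{\binom{2n}{\ell+j}}
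=(2n+1)\int_0^1\binom njt^j(1-t)^{n-j}\,dt=\frac{2n+1}{n+1}<2 .
\]
Grouping terms by $\ell=|z|$ and $j=K-|z|$, we obtain
\[
\E_m\sum_z\frac{g_K(z)^2}{h(z)}
=\sum_{j=0}^n\binom nj\pi_1^j(1-\pi_1)^{n-j}
\sum_{\ell=0}^n\frac{\binom n\ell\binom nj}{\binom{2n}{\ell+j}}<2 .
\]
Keep $\Delta=\Delta(m)$ fixed. The set $A=\{z:T(z)\ge\Delta^2/4\}$ depends only on
the features and the seed. The Cauchy--Schwarz inequality for $\E_m\sum_z$,
followed by Markov's inequality and Lemma~\ref{lem:root} at the constant $\pi_1$,
gives
\[
\P_m(T^\sigma\ge\Delta^2/4)=\E_m\sum_{z\in A}g_K(z)
\le\Big(2\,\E_m\sum_{z\in A}h(z)\Big)^{1/2}
=\big(2\,\P_{\pi_1}(T\ge\Delta^2/4)\big)^{1/2}\le\frac{2\sqrt2\,r}{\Delta}.
\]
Lemma~\ref{lem:root} at $m$ gives
$\P_m(T<\Delta^2/4)\le2\,\E_m|\sqrt T-\Delta|/\Delta\le2r/\Delta$. Hence
\[
\alpha\,\P_m(p>\alpha)\le\P_m(T^\sigma\ge T)\le\frac{(2\sqrt2+2)r}{\Delta}
\le\frac{5r}{\Delta},
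\]
which is at most $\alpha\beta$ when
$\Delta^2\ge C_1\delta_n=25r^2/(\alpha\beta)^2$.
\end{proof}

\section{Proof for the Global Test}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:global}}]
Let $\widehat F$ be the empirical distribution function of $p_1,\dots,p_B$, and
let $\bar p$ be their average. Then
\[
\sup_{0\le z\le1}|\widehat F(z)-z|
\ge\Big(\int_0^1(\widehat F(z)-z)^2\,dz\Big)^{1/2}
\ge\int_0^1(\widehat F(z)-z)\,dz=\frac12-\bar p .
\]
The first two expressions are the Kolmogorov--Smirnov statistic and the square
root of the Cram\'er--von Mises statistic. Bounded convergence gives
$\E\bar p=\E p_1\to(1-\rho)/2$ as $n_{\rm sim}\to\infty$, and
$\operatorname{Var}\bar p\le1/(4B)$. Both expressions therefore exceed $\rho/4$
with probability tending to one. Their critical values, computed from $B$
independent uniform variables, tend to zero by the Glivenko--Cantelli theorem.
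\end{proof}

\end{document}
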